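# Optimal estimation of the percolation probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider independent bond percolation on $\mathbf Z^d$, $d\ge2$, observed in a box. We construct a consistent estimator of the percolation probability $\theta(p)$ whose worst-case error over $p\in[0,1]$ is optimal up to a constant factor. The worst-case error of the estimator of Meester and Steif is shown to decay polynomially, but with a strictly smaller exponent. For $d=3$, assuming the critical estimates in a recent preprint of Guo, Li and Zeng, we prove that $\theta(p)\ge c(p-p_c)^\beta$ for some $\beta<1$, so that every estimator misses the parametric rate by a power.

## 1 Introduction

Let $d\ge2$, and let each nearest neighbor edge of $\mathbf Z^d$ be **open** with probability $p$, independently of the others. We write $P_p$ and $E_p$ for probability and expectation, $C$ for the open cluster of the origin, $\theta(p)=P_p(|C|=\infty)$, and $p_c$ for the critical probability. Put $B(n)=[-n,n]^d\cap\mathbf Z^d$ and $\partial B(n)=\{x:|x|=n\}$, where $|\cdot|$ is the maximum norm. See [4] for background, including the Harris and BK inequalities and Russo's formula.

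Our aim is to find out how accurately $\theta(p)$ can be recovered from the edges in $B(n)$ when $p$ is unknown. For $n=2k$ or $2k+1$, let $\hat\theta_n$ be the fraction of vertices of $B(k)$ that are connected to $\partial B(2k)$. Meester and Steif [8, Theorem 2.2] proved the following.

**Theorem 1.1:** *For every $p\in[0,1]$, $\hat\theta_n\to\theta(p)$ $P_p$ a.s.*

For fixed supercritical $p$, central limit theorems for counts of this kind were later obtained by Zhang [11] and Penrose [10]. These results give no guarantee which is uniform near $p_c$. For a sequence of estimators $\psi=(\psi_n)$, where $\psi_n$ depends on the edges in $B(n)$, we therefore define the **worst-case error** and its **exponent** by
$$\Delta_n(\psi)=\sup_{p\in[0,1]}E_p|\psi_n-\theta(p)|,\qquad a(\psi)=\sup\{b:\Delta_n(\psi)=O(n^{-b})\}.$$

We construct an estimator $\theta^*_n$ which is consistent for all $p$, asymptotically efficient for $p\in(0,1)\setminus\{p_c\}$, and minimizes $\Delta_n$ up to a constant factor. In Sections 2 and 3 we show that for every $d\ge2$,
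$$0<a(\hat\theta)<a(\theta^*)=\max_\psi a(\psi)\le d/2. \tag{1.1}$$
The value $d/2$ is the parametric rate, at which $p$ itself can be estimated.

In Sections 4 and 5 we show that the last inequality in (1.1) is strict for $d=3$, given the critical estimates of Guo, Li and Zeng [5]. The reason is that the mean-field bound $\theta(p)\ge c(p-p_c)$ can be improved by a power. In the plane such an improvement is due to Kesten and Zhang [6]; we know of no earlier one in three dimensions. We do not compute the exponents in (1.1), nor decide whether the last inequality is strict for $d\ge4$.

Some more notation is needed. We write $\leftrightarrow$ for connection by an open path, and put
$$\pi_p(n)=P_p(0\leftrightarrow\partial B(n)),\qquad \pi(n)=\pi_{p_c}(n),\qquad \sigma_p(n)=\sum_{j=0}^n\pi_p(j).$$
We rely throughout on two results of Feng [3, Theorems 1 and 2]. Part (a) is classical for $d=2$, see [4].

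**Theorem 1.2:** *(a) There are $\alpha\in(0,1)$ and $c,K\in(0,\infty)$ such that $cn^{-(d-1)/2}\le\pi(n)\le Kn^{-\alpha}$ for all $n\ge1$. In particular, $\theta(p_c)=0$.*

*(b) Consider independent percolation, with arbitrary edge parameters, on a finite graph. Let $A,T$ be sets of vertices and let $o\notin A$ satisfy $P(o\leftrightarrow A)>0$. Then*
$$P(o\not\leftrightarrow T\mid o\leftrightarrow A)\le\max_\gamma P(\gamma\not\leftrightarrow T)^{1/3},$$
*where $\gamma$ runs over the self-avoiding paths from $o$ to $A$, stopped on reaching $A$ and regarded as fixed sets of vertices.*

Since $1-(1-x)^{1/3}\ge x/3$, part (b) implies
$$P(o\leftrightarrow T)\ge\tfrac13P(o\leftrightarrow A)\min_\gamma P(\gamma\leftrightarrow T). \tag{1.2}$$

As a last convention, $c$ and $K$ denote positive finite constants which depend only on $d$ and may change from line to line. We fix $\kappa=\alpha^2/(4d)$.

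## 2 Estimating the percolation probability uniformly in $p$

In this section we give a uniform rate in Theorem 1.1. The relevant quantities are
$$f_p(n)=\pi_p(n)-\theta(p)=P_p(0\leftrightarrow\partial B(n),\,|C|<\infty),\qquad f(n)=\sup_pf_p(n).$$

**Theorem 2.1:** *For all $d\ge2$ and $n\ge2$,*
$$f(2n)\le\sup_p\big(E_p\hat\theta_n-\theta(p)\big)\le\Delta_n(\hat\theta)\le Kn^{-\kappa/2}.$$

We need two lemmas. The first is a second moment estimate of the type used in [3] and [5, Section 2]. A path of diameter at least $n$ contains vertices $z_0,\dots,z_n$ with $|z_i-z_j|\ge|i-j|$, because some coordinate takes $n+1$ consecutive values on it. We call such vertices **marks**.

**Lemma 2.2:** *Let $U\subseteq\mathbf Z^d$ contain a set $T$ and a path $\gamma$ with marks $z_0,\dots,z_n$. Put $y=\sum_iP_p(z_i\leftrightarrow T\text{ in }U)$. Then*
$$P_p(\gamma\leftrightarrow T\text{ in }U)\ge\frac{y}{y+8\sigma_p(n)}.$$
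*The same holds with $U=\mathbf Z^d$ and $T$ replaced by $\infty$.*

**Proof:** Let $q_i=P_p(z_i\leftrightarrow T\text{ in }U)$. Suppose that $z_i$ and $z_j$ are both connected to $T$ in $U$, and choose self-avoiding open paths showing this. If these paths meet, let $w$ be the first vertex of the first path which lies on the second. We obtain edge-disjoint paths from $w$ to $z_i$, to $z_j$ and to $T$, and one of $z_i,z_j$ is at distance at least $|i-j|/2$ from $w$. By the BK inequality, the probability of both connections is therefore at most
$$q_iq_j+(q_i+q_j)\,\pi_p(\lceil|i-j|/2\rceil).$$
So the number of marks connected to $T$ has mean $y$ and second moment at most $y^2+8\sigma_p(n)y$. Now apply the Cauchy–Schwarz inequality. $\square$

For finite sets $A\subseteq W$, define
$$\varphi_p(A,W)=p\sum_{u\in W,\ v\notin W,\ u\sim v}P_p(A\leftrightarrow u\text{ in }W),$$
where $u\sim v$ means that $u$ and $v$ are neighbors. Let $S$ be the set of vertices of $B(M)$ which are not connected to $\partial B(M)$. Given $S$, the edges inside $S$ have their original law. Hence Russo's formula gives, for $A\subseteq B(M-1)$, the identity of Duminil-Copin and Tassion [2]:
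$$\frac d{dp}P_p(A\leftrightarrow\partial B(M))=\frac1{p(1-p)}E_p\big[\varphi_p(A,S);\,A\subseteq S\big]. \tag{2.1}$$
The next lemma combines (2.1) with Theorem 1.2. A similar use of (2.1), in high dimensions, appears in [7, Proposition 1.2].

**Lemma 2.3:** *For $p\ge p_c$ and $n\ge1$, we have $f_p(n)\le\exp(-c(p-p_c)n^\alpha)$. Moreover, $f(n)\le Kn^{-\kappa}$.*

**Proof:** Let $\gamma$ be a path of diameter at least $n$, and let $W\supseteq\gamma$ be finite. Split an infinite open path from $\gamma$ at its first exit from $W$. For $p>p_c$, the BK inequality and Lemma 2.2 give
$$\varphi_p(\gamma,W)\theta(p)\ge P_p(\gamma\leftrightarrow\infty)\ge\frac{(n+1)\theta(p)}{9\sigma_p(n)}.$$
Divide by $\theta(p)$ and let $p\downarrow p_c$. By Theorem 1.2(a) we get $\varphi_{p_c}(\gamma,W)\ge cn^\alpha$. Since $\varphi_p$ increases with $p$, integrating (2.1) yields
$$P_p(\gamma\not\leftrightarrow\partial B(M))\le\exp(-c(p-p_c)n^\alpha)$$
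whenever $\gamma\subseteq B(M-1)$. Apply Theorem 1.2(b) in $B(M)$ with $o=0$, $A=\partial B(n)$ and $T=\partial B(M)$, and let $M\to\infty$. This proves the first assertion.

It follows that $f_p(n)\le\exp(-cn^{\alpha/2})$ for $p\ge p_c+n^{-\alpha/2}$. For the remaining $p$, put $m=\lceil n^{\alpha/(4d)}\rceil$. The monotone coupling of the edges of $B(m)$ gives
$$f_p(n)\le\pi_p(m)\le\pi(m)+Km^dn^{-\alpha/2}\le Kn^{-\kappa}\qquad(p\le p_c+n^{-\alpha/2}). \tag{2.2}$$
$\square$

**Proof of Theorem 2.1:** Let $k=\lfloor n/2\rfloor$. Each $x\in B(k)$ is connected to $\partial B(2k)$ with probability at least $\pi_p(3k)\ge\pi_p(2n)$. This gives the first inequality, and the second is clear.

For the third, let $m=\lceil\sqrt k\rceil$, and let $Z$ be the fraction of $x\in B(k)$ with $x\leftrightarrow x+\partial B(m)$. Then $\hat\theta_n\le Z$, $E_pZ\le\theta(p)+f(m)$ and $\mathrm{Var}_pZ\le K(m/k)^d$. Since $E_p\hat\theta_n\ge\theta(p)$,
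$$E_p|\hat\theta_n-\theta(p)|\le2E_p(Z-\theta(p))^+\le2f(m)+K(m/k)^{d/2}\le Kn^{-\kappa/2}.\qquad\square$$

## 3 Estimating the percolation probability at the optimal rate

The lower bound in Theorem 2.1 comes from bias: inside $B(n)$, a finite cluster of radius $2n$ looks infinite. The Rao–Blackwell procedure of [8, Section 6] leaves this bias unchanged. To remove it, we resample the observed edges so as to fill a much larger box.

Let $N=N(n)$ be the number of edges in $B(n)$, which is of order $n^d$, and let $\hat p_n$ be the fraction of them which are open. With $m_n=\lceil n^{\log n}\rceil$, define
$$\theta_n^*=\pi_{\hat p_n}(m_n).$$
This is a polynomial in $\hat p_n$, and it requires no knowledge of $p_c$ or $\theta$. Its error is governed by
$$\omega(h)=\sup\{|\theta(p)-\theta(q)|:|p-q|\le h\}.$$
Relating minimax error to a modulus of continuity by Le Cam's two-point method is standard; see [1].

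**Theorem 3.1:** *Let $d\ge2$.*

*(i) For every $p\in[0,1]$, $\theta_n^*\to\theta(p)$ $P_p$ a.s.*

*(ii) For $p\in(0,1)\setminus\{p_c\}$, $\sqrt N(\theta_n^*-\theta(p))$ converges in law to a centered normal distribution with the Cramér–Rao variance $p(1-p)\theta'(p)^2$.*

*(iii) For all $n\ge1$,*
$$c\,\omega(N^{-1/2})\le\inf_\psi\Delta_n(\psi)\le\Delta_n(\theta^*)\le K\omega(N^{-1/2}).$$
*In particular, $a(\theta^*)=\max_\psi a(\psi)\le d/2$.*

**Proof:** By Lemma 2.3,
$$|\theta_n^*-\theta(\hat p_n)|\le f(m_n)\le K/N. \tag{3.1}$$
The same lemma shows that $\theta$ is a uniform limit of polynomials, and hence continuous. It vanishes on $[0,p_c]$ and is smooth on $(p_c,1]$, see [4, Theorem 8.92]. So (i) and (ii) follow from the strong law and the central limit theorem for $\hat p_n$.

For (iii), let $I=[p_c,(1+p_c)/2]$, and let $\omega_I$ be the modulus of continuity of $\theta$ on $I$. Subdividing an interval shows that $\omega(\lambda h)\le(1+\lambda)\omega(h)$ for all $\lambda\ge0$, and likewise for $\omega_I$. Since $\theta$ is not constant on $I$ and is Lipschitz on either side of $I$, we obtain
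$$ch\le\omega_I(h)\le\omega(h)\le\omega_I(h)+Kh\le K\omega_I(h),\qquad0<h\le1. \tag{3.2}$$
The upper bound now follows from (3.1), (3.2) and
$$E_p|\theta(\hat p_n)-\theta(p)|\le\big(1+\sqrt N\,E_p|\hat p_n-p|\big)\,\omega(N^{-1/2})\le\tfrac32\omega(N^{-1/2}).$$

For the lower bound, take $p,q\in I$ with $|p-q|\le N^{-1/2}$. Summing over the configurations $\xi$ in $B(n)$,
$$\sum_\xi\min(P_p(\xi),P_q(\xi))\ge\tfrac12\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^{2N}\ge c.$$
By the triangle inequality, every estimator therefore satisfies
$$E_p|\psi_n-\theta(p)|+E_q|\psi_n-\theta(q)|\ge c|\theta(p)-\theta(q)|.$$
Take the supremum over $p,q$ and use (3.2). $\square$

The proof also works with $m_n=\lceil n^{d/\kappa}\rceil$. Replacing $\pi_{\hat p_n}(m_n)$ by an average over $N^2$ simulations adds at most $1/N$ to the expected error. The optimal rate can thus be attained by a randomized algorithm in polynomial time.

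We now compare the two estimators. The gain comes from the fact that large finite clusters are sparse, uniformly in $p$.

**Theorem 3.2:** *For every $d\ge2$,*
$$a(\theta^*)\ge\frac d{d-\kappa}\,a(\hat\theta)>a(\hat\theta)>0.$$
*The same holds with $\hat\theta_n$ replaced by its Rao–Blackwell version $E(\hat\theta_n\mid\hat p_n)$.*

**Proof:** Put $g(V)=\sup_pP_p(V\le|C|<\infty)$. We claim that for a sufficiently large constant $K'$,
$$g(K'n^{d-\kappa})\le f(n)+\exp(-cn^{\alpha/4}). \tag{3.3}$$

CASE 1, $p\ge p_c+n^{-\alpha/2}$. If $|C|\ge K'n^{d-\kappa}$, then $C$ reaches distance $n^{1-\kappa/d}\ge n^{3/4}$. By Lemma 2.3, the probability that it does so and is finite is at most $\exp(-cn^{\alpha/4})$.

CASE 2, $p\le p_c+n^{-\alpha/2}$. Take $m$ as in (2.2), and let $Y$ be the number of $x\in B(n)$ with $x\leftrightarrow x+\partial B(m)$. Then $E_pY\le Kn^{d-\kappa}$. Also, $Y$ depends on at most $Kn^d$ edges, each of which can change it by at most $(2m+1)^d\le Kn^{\alpha/4}$. For large $K'$, the bounded differences inequality gives
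$$P_p(Y\ge K'n^{d-\kappa})\le\exp(-cn^{d-2\kappa-\alpha/2})\le e^{-cn}.$$
If $C\subseteq B(n)$ and $|C|\ge K'n^{d-\kappa}>(2m+1)^d$, then every vertex of $C$ is counted in $Y$. This proves (3.3).

Theorem 2.1 shows that $a(\hat\theta)>0$, and that $f(n)=O(n^{-b})$ for any fixed $b\in(0,a(\hat\theta))$. Since $f(n)\ge\pi(n)$, Theorem 1.2(a) forces $b\le(d-1)/2$. By (3.3),
$$g(V)=O(V^{-s}),\qquad\text{where }s=\frac b{d-\kappa}<\frac12.$$

We turn this into a bound on $\omega$ by the fluctuation argument behind Newman's inequality [9]. For $p\in I$, reveal the edges touching $C$ one at a time, scoring $1/p$ for an open edge and $-1/(1-p)$ for a closed one. The running score is a martingale with bounded increments, and it stops after at most $2d|C|$ steps. Call its final value $\zeta$. Differentiating the probability of each possible cluster gives
$$\frac d{dp}P_p(|C|<V)=E_p[\zeta;\,|C|<V].$$
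By Azuma's inequality, $P_p(|\zeta|>j2^{j/2},\,|C|<2^{j+1})\le2e^{-cj^2}$. Hence, uniformly on $I$,
$$\Big|\frac d{dp}P_p(|C|<V)\Big|\le\sum_{j\ge0:\ 2^j<V}\big(j2^{j/2}g(2^j)+K2^je^{-cj^2}\big)=O(V^{1/2-s}\log V).$$
As $0\le P_p(|C|\ge V)-\theta(p)\le g(V)$, it follows that $\omega_I(h)=O(V^{-s}+hV^{1/2-s}\log V)$. Take $h=N^{-1/2}$ and $V=N$. Then (3.2) and Theorem 3.1 give $\Delta_n(\theta^*)=O(n^{-ds}\log n)$, and we let $b\uparrow a(\hat\theta)$.

The Rao–Blackwell version has the same bias as $\hat\theta_n$ and no larger expected error. It therefore satisfies Theorem 2.1, which is all that we used about $\hat\theta_n$. $\square$

## 4 Estimating the percolation probability in three dimensions

From now on $d=3$. We write $P$ and $E$ for $P_{p_c}$ and $E_{p_c}$, and put $\pi(r,R)=P(B(r)\leftrightarrow\partial B(R))$. By Guo, Li and Zeng [5, Theorem 1.1], there are $0<b_1\le b_2<1$ and integers $K_0,K_1\ge1$ such that for $1\le r\le R$ and $x\in\mathbf Z^3$,
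$$c(r/R)^{b_2}\le\frac{\pi(R)}{\pi(r)}\le K(r/R)^{b_1},\qquad\pi(r,R)\le K_1\frac{\pi(R)}{\pi(r)}, \tag{4.1}$$
$$P\big(0\leftrightarrow x\text{ in }B(K_0|x|)\big)\ge c\,\pi(|x|)^2. \tag{4.2}$$
Their proof uses an estimate from a companion paper which is listed as in preparation. We therefore display (4.1) and (4.2) as hypotheses. They played no role in Sections 2 and 3.

**Theorem 4.1:** *Let $d=3$ and assume (4.1) and (4.2). There exists $\beta\in(0,1)$ such that*
$$\theta(p)\ge c(p-p_c)^\beta\qquad\text{for all }p\ge p_c.$$
*Consequently, every estimator satisfies $\Delta_n(\psi)\ge cn^{-3\beta/2}$ for all $n\ge1$, and $a(\theta^*)<3/2$.*

Write $\varphi(W)=\varphi_{p_c}(\{0\},W)$. In [2], the mean-field bound is derived from (2.1) and the inequality $\varphi(W)\ge1$, which goes back to Hammersley. We improve this inequality by a power. No regularity may be assumed of $W$, since the set $S$ in (2.1) is random and rough.

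**Theorem 4.2:** *Let $d=3$ and assume (4.1) and (4.2). There exists $\eta>0$ such that $\varphi(W)\ge cn^\eta$ for all $n\ge1$ and all finite $W\supseteq B(n)$.*

This is proved in the next section.

**Proof of Theorem 4.1:** Fix $q>p_c$. We may assume that $\theta(q)\le1/108$. Let $n\ge1$ be the largest integer with $|B(n)|\theta(q)\le1/4$, so that $n\ge c\theta(q)^{-1/3}$. For large $M$, we have $P_p(B(n)\subseteq S)\ge1/2$ for all $p\le q$. By (2.1) and Theorem 4.2,
$$\frac d{dp}\pi_p(M)\ge cn^\eta\qquad\text{for }p\in[p_c,q].$$
Integrating and letting $M\to\infty$ gives $\theta(q)\ge c(q-p_c)\theta(q)^{-\eta/3}$. This is the first assertion, with $\beta=3/(3+\eta)$.

Since $\theta(p_c)=0$, it follows that $\omega(h)\ge ch^\beta$ for $h\le1$. Now apply Theorem 3.1(iii). $\square$

## 5 Bounding the boundary sums

The inequality $\varphi(W)\ge1$ comes from a union bound over the edges through which a long open path can leave $W$. If many edges are available, the union bound is wasteful. If few are available, then around one of them the incoming and outgoing paths fail to be joined in many annuli. We show that each such annulus costs a small factor, whatever the shape of $W$. We assume (4.1) and (4.2) throughout.

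The first lemma is a hitting estimate of the kind used in [5]. Put $k=4K_0+2$.

**Lemma 5.1:** *Let $1\le s\le t$, and let $\gamma,\gamma'$ be paths in $B(2t)$ of diameters at least $t$ and $s$ respectively. Then*
$$P(\gamma\leftrightarrow\gamma'\text{ in }B(kt))\ge c\,\pi(t)/\pi(s).$$

**Proof:** By (4.1) and (4.2), any two vertices of $B(2t)$ are connected in $B(kt)$ with probability at least $c\pi(t)^2$. Since $b_2<1$, we also have $\sigma_{p_c}(n)\le Kn\pi(n)$ for $n\ge1$. Lemma 2.2, with marks on $\gamma'$ and $T=\{z\}$, gives
$$P(z\leftrightarrow\gamma'\text{ in }B(kt))\ge c\,\pi(t)^2/\pi(s)\qquad\text{for }z\in B(2t).$$
Apply Lemma 2.2 again, with marks on $\gamma$ and $T=\gamma'$. $\square$

Next we extend Feng's comparison to a connection which is confined to a subgraph, while the cluster of the target is not.

**Lemma 5.2:** *Consider independent percolation on a finite graph $H$. Let $G$ be a subgraph, let $o\ne o'$ be vertices, and let $X$ be the set of vertices connected in $H$ to a given set $T$. For a set of vertices $Y$, put $F(Y)=P(o\leftrightarrow o'\text{ in }G\setminus Y)$. If $F(\emptyset)>0$, then*
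$$EF(X)\le\Big(1-\tfrac13\min_\gamma P(\gamma\leftrightarrow T\text{ in }H)\Big)F(\emptyset),$$
*where $\gamma$ runs over the paths in $G$ from $o$ to $o'$.*

**Proof:** By adding isolated vertices, we may assume that $G$ and $H$ have the same vertex set. We use the construction behind Theorem 1.2(b). Feng replaces each vertex of $G$ by a chain of always open edges, so that all degrees are at most three. On the event $\{o\leftrightarrow o'\}$, a random open path $\Gamma$ is then grown from $o$ to $o'$. Each step is uniform among the open edges along which $o'$ can still be reached without revisiting a vertex.

Let $\mu_G(\gamma)$ be the probability that $\Gamma=\gamma$, so that $\mu_G$ has total mass $F(\emptyset)$. In connection events we identify $\gamma$ with the set of vertices whose chains it visits. This set contains a path of $G$ from $o$ to $o'$. It is proved in [3, Section 2], and stated in [5, Lemma 2.1], that
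$$P_G(o\not\leftrightarrow T'\mid\Gamma=\gamma)\le P_G(\gamma\not\leftrightarrow T')^{1/3}$$
for all sets $T'$ and all edge parameters in $[0,1]$. Here $P_G$ refers to percolation on $G$. Thus
$$P_G(o\leftrightarrow o',\,o\leftrightarrow T')\ge\tfrac13\sum_\gamma\mu_G(\gamma)P_G(\gamma\leftrightarrow T'). \tag{5.1}$$
Observe that $\mu_G(\gamma)$ cannot decrease when edges not used by $\gamma$ are forced to be closed, because this only removes competing steps.

We explore $X$ in rounds, starting from $X_0=\emptyset$ and $T_1=T$. In round $i$, add to $X_{i-1}$ all vertices connected to $T_i$ in $G$, and call the result $X_i$. Reveal all edges of $H$ touching $X_i$, and let $T_{i+1}$ be the set of vertices outside $X_i$ joined to it by an open edge. The sets $X_i$ increase to $X$.

Let $\mathcal G_i$ be the information available before round $i$, and let $G_i$ be $G$ with all edges touching $X_{i-1}$ forced to be closed. The set $X_{i-1}$ is a union of open clusters of $G$, and the edges not touching it have not been examined. By (5.1) for $G_i$ and the observation above,
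$$\begin{aligned}
P(o\leftrightarrow o'\text{ in }G,\ o\in X_i\setminus X_{i-1}\mid\mathcal G_i)
&=P_{G_i}(o\leftrightarrow o',\,o\leftrightarrow T_i)\\
&\ge\tfrac13\sum_{\gamma:\ \gamma\cap X_{i-1}=\emptyset}\mu_G(\gamma)\,P(\gamma\cap X_i\ne\emptyset\mid\mathcal G_i).
\end{aligned}$$
Taking expectations and summing over $i$, we get
$$P(o\leftrightarrow o'\text{ in }G,\ o\in X)\ge\tfrac13\sum_\gamma\mu_G(\gamma)P(\gamma\cap X\ne\emptyset).$$
Finally, conditioning on $X$ shows that $EF(X)=P(o\leftrightarrow o'\text{ in }G,\ o\notin X)$. $\square$

Let $\mathbb A(r,R)$ be the graph formed by the edges of $B(R)$ which are not edges of $B(r)$. A **crossing cluster** is the vertex set of an open cluster of this graph which meets both $\partial B(r)$ and $\partial B(R)$. The next lemma is the main step. It says that a crossing cluster of a wide annulus is likely to block an independent connection, even one which is confined to an arbitrary set.

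**Lemma 5.3:** *For every $\epsilon>0$ there is an integer $Q>12$ with the following property. Let $r\ge1$, $R=Qr$ and $|o'|\ge R$. Let $G\subset\mathbf Z^3$ be finite, and put $F(Y)=P(0\leftrightarrow o'\text{ in }G\setminus Y)$. Then*
$$E\sum_YF(Y)\le\epsilon\,\pi(r,R)F(\emptyset),$$
*where the sum is over the crossing clusters $Y$ of $\mathbb A(r,R)$.*

**Proof:** We shall choose, in this order, an integer $L>k$, a number $\delta\in(0,1)$, an integer $\Lambda\ge2$ and an even integer $\ell\ge2$, none depending on $r$, $o'$ or $G$. Define
$$t_i=L^{2(\ell-i)}r,\quad s_i=Lt_i\quad(0\le i\le\ell),\qquad\rho=\Lambda s_0,\qquad R=\Lambda\rho.$$
Thus $t_i=Ls_{i+1}$ and $Q=\Lambda^2L^{2\ell+1}$.

We explore from the outside inwards. Let $D_i$ be the set of vertices connected to $\partial B(R)$ in $\mathbb A(s_i,R)$, and let $T_i=D_i\cap\partial B(s_i)$. Call the edges of $\mathbb A(s_i,R)$ touching $D_i$ **explored** at stage $i$. These edges and their states generate a filtration $(\mathcal F_i)$. Given $\mathcal F_i$, the unexplored edges, which include all edges of $B(s_i)$, have their original law. Put
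$$\mathcal X=\{B(r)\leftrightarrow\partial B(R)\},\qquad h_i=P(\mathcal X\mid\mathcal F_i),$$
$$x_i=P(B(t_i)\leftrightarrow\partial B(R)\mid\mathcal F_i),\qquad F_i=F(D_i\cap B(\rho)).$$
Note that $F_{i+1}\le F_i$. We shall show that $E[F_i;\mathcal X]$ decays geometrically.

STEP 1, hitting probabilities. Fix a box containing $G$, $o'$ and $B(R)$, and let $H_i$ be the graph of its unexplored edges. Considering the last visit of a path to $D_i$, we see that $B(t_i)\leftrightarrow\partial B(R)$ if and only if $T_i\leftrightarrow B(t_i)$ in $H_i$. This event does not involve the edges of $B(t_i)$, so
$$P(B(s)\leftrightarrow\partial B(R)\mid\mathcal F_i)\le x_i\,\pi(s,t_i),\qquad1\le s\le t_i. \tag{5.2}$$

Every path from $T_i$ to $B(t_i)$ has a subpath in $B(2t_i)$ of diameter at least $t_i$. Apply (1.2) in $H_i$, with $T_i$ contracted to a single vertex and $A=B(t_i)$. Since $kt_i<s_i$, Lemma 5.1 gives a constant $c_1\in(0,1)$, independent of $L$, such that
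$$P(T_i\leftrightarrow\gamma\text{ in }H_i\mid\mathcal F_i)\ge c_1x_i\,\pi(t_i)/\pi(s) \tag{5.3}$$
for $1\le s\le t_i$ and every path $\gamma\subseteq B(2t_i)$ of diameter at least $s$. (This is trivial if $x_i=0$.) Taking for $\gamma$ a segment of length $r$ in $B(r)$, we get
$$h_i\ge c_1x_i\,\pi(t_i)/\pi(r). \tag{5.4}$$
Using (4.1), fix $L>k$ such that $\pi(s,Ls)\le c_1/12$ for all $s\ge1$.

STEP 2, $x_i$ is often bounded below. Let $i\ge1$. We have $h_i=0$ unless $T_i\ne\emptyset$, and $P(T_i\ne\emptyset\mid\mathcal F_{i-1})\le x_{i-1}$. Hence (5.2), (4.1) and (5.4) give
$$E[h_i1_{\{x_i<\delta\}}\mid\mathcal F_{i-1}]\le\delta\,\pi(r,t_i)\,x_{i-1}\le KL^2\delta\,h_{i-1}.$$
Fix $\delta$ so that $KL^2\delta\le1/2$. Then
$$E[h_i1_{\{x_i\ge\delta\}}\mid\mathcal F_{i-1}]\ge h_{i-1}/2. \tag{5.5}$$
Put $\lambda=c_1\delta/12$, and fix $\Lambda$ so that $\pi(s,\Lambda s)\le\min(\lambda,\epsilon/6)$ for all $s\ge1$.

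STEP 3, blocking at one scale. Let $i<\ell$, condition on $\mathcal F_i$, and suppose that $F_i>0$. Form $H_i'$ by adding to $H_i$ all explored edges which are not edges of $B(\rho)$. Keep the actual states of the unexplored edges of $B(\rho)$, and give all other edges of $H_i'$ new independent states. This is critical percolation on $H_i'$. Let $X$ be the set of vertices connected to $T_i$ in this configuration.

The graph induced on $G\setminus(D_i\cap B(\rho))$ is a subgraph of $H_i'$. Every path from $0$ to $o'$ has a subpath in $B(2t_i)$ of diameter at least $t_i$. So Lemma 5.2 and (5.3) give
$$E\big[F\big((D_i\cap B(\rho))\cup X\big)\mid\mathcal F_i\big]\le(1-c_1x_i/3)F_i.$$

If $X$ meets neither $\partial B(\rho)$ nor $B(s_{i+1})$, then $X\subseteq D_{i+1}\cap B(\rho)$, and so $F_{i+1}\le F((D_i\cap B(\rho))\cup X)$. The conditional probability that $X$ meets $\partial B(\rho)$ is at most $\pi(s_0,\rho)\le\lambda$. By (5.2), the conditional probability that it meets $B(s_{i+1})$ but not $\partial B(\rho)$ is at most $c_1x_i/12$. Therefore
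$$E[F_{i+1}\mid\mathcal F_i]\le(1-c_1x_i/4+\lambda)F_i.$$
Together with $F_{i+1}\le F_i$, this yields
$$E[F_{i+1}\mid\mathcal F_i]\le\big(1-2\lambda1_{\{x_i\ge\delta\}}\big)F_i, \tag{5.6}$$
which also holds when $F_i=0$.

STEP 4, iteration. Given $\mathcal F_i$, the event $\mathcal X$ is increasing and $F_{i+1}$ is decreasing in the unexplored edges. For $1\le i<\ell$, the Harris inequality, (5.6) and (5.5) give
$$E[F_{i+1};\mathcal X]\le E\big[F_{i-1}h_i\big(1-2\lambda1_{\{x_i\ge\delta\}}\big)\big]\le(1-\lambda)E[F_{i-1};\mathcal X].$$
Choose $\ell$ with $(1-\lambda)^{\ell/2}\le\epsilon/2$. Then
$$E[F_\ell;\mathcal X]\le\tfrac\epsilon2\,\pi(r,R)F(\emptyset). \tag{5.7}$$

It remains to pass from $D_\ell$ to individual clusters. Let $\nu$ be the number of crossing clusters, and let $\nu'\ge\nu$ be the number of clusters of $\mathbb A(r,R)$ meeting both $B(\rho)$ and $\partial B(R)$. If $\nu=\nu'=1$, the crossing cluster $Y$ contains $D_\ell\cap B(\rho)$, so $F(Y)\le F_\ell$. This case is covered by (5.7). In the other cases we use $F(Y)\le F(\emptyset)$ and the BK inequality:
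$$E[\nu;\,\nu'\ge2]\le\pi(r,R)\pi(\rho,R)+\sum_{j\ge2}\pi(r,R)^j\le3\pi(r,R)\pi(\rho,R)\le\tfrac\epsilon2\,\pi(r,R).\qquad\square$$

Our last lemma is deterministic. Given $Z\subset\mathbf Z^3$ and $u\in Z$, call an index $j$ **empty for $u$** if no $u'\in Z$ satisfies $Q^{j-1}\le|u'-u|\le Q^j$.

**Lemma 5.4:** *If $Q>12$ and $1\le|Z|\le2^{m/6}$, then there is $u\in Z$ for which at least $m/2$ of the indices $1,\dots,m$ are empty.*

**Proof:** Start at any $z\in Z$ and run through $j=m,\dots,1$. We select $j$ if $j+1$ was not selected and some $z'\in Z$ satisfies $Q^{j-1}/2\le|z'-z|\le2Q^j$. In that case, replace $z$ by whichever of $z,z'$ has fewer points of $Z$ within distance $3Q^{j-2}$, breaking ties arbitrarily.

These two neighborhoods are disjoint and lie within distance $3Q^j$ of the old $z$, and the next selected index is at most $j-2$. So each selection at least halves the number of points under consideration. At most $\log_2|Z|\le m/6$ indices are therefore selected.

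Let $u$ be the final point, and suppose that none of $j-1,j,j+1$ was selected. The moves after stage $j$ have total length at most $3Q^{j-2}<Q^{j-1}/2$. A point $u'\in Z$ with $Q^{j-1}\le|u'-u|\le Q^j$ would thus have caused $j$ to be selected. Hence $j$ is empty for $u$, and at most $m/2$ indices are not empty. $\square$

**Proof of Theorem 4.2:** Take $Q$ from Lemma 5.3 with $\epsilon=(4K_1)^{-2}$, and let $m=\lfloor\log_Qn\rfloor$. Choose $M$ with $W\subseteq B(M-1)$. Let $C_W$ be the set of vertices connected to $0$ in $W$.

Call an edge $(u,v)$ an **exit** if it is open, $u\in C_W$, $v\notin W$, and $v$ is connected to $\partial B(2M)$ by a path avoiding $C_W$. Let $Z$ be the set of first endpoints of exits. An open edge leaving $C_W$ must also leave $W$. So if $0\leftrightarrow\partial B(2M)$, the last departure of a connecting path from $C_W$ is an exit, and $Z\ne\emptyset$. By the BK inequality, $E|Z|\le\varphi(W)\pi(M)$. Markov's inequality and Lemma 5.4 now give
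$$\pi(2M)\le2^{-m/6}\varphi(W)\pi(M)+\sum_{(u,v)}\sum_JP(\mathcal E_{u,v,J}). \tag{5.8}$$
Here $(u,v)$ runs over the edges leaving $W$, and $J$ runs over the subsets of $\{1,\dots,m\}$ with $|J|\ge m/2$. The event $\mathcal E_{u,v,J}$ is that $(u,v)$ is an exit and every $j\in J$ is empty for $u$.

Fix $u,v,J$, and consider the edge-disjoint annuli
$$\mathbb A_j=u+\mathbb A(Q^{j-1},Q^j)\quad(1\le j\le m),\qquad\mathbb A_{m+1}=u+\mathbb A(Q^m,M).$$
Let $q_j$ be the probability that $\mathbb A_j$ has a crossing cluster. By (4.1), $\prod_{j=1}^{m+1}q_j\le K_1^{m+1}\pi(M)/\pi(1)$.

On $\mathcal E_{u,v,J}$ there is an open path $\gamma'$ from $v$ to $\partial B(2M)$ avoiding $C_W$, and it crosses every $\mathbb A_j$. For $j\in J$, let $Y_j$ be a crossing cluster of $\mathbb A_j$ containing a piece of $\gamma'$. Then $Y_j\cap C_W=\emptyset$. Otherwise an open path in $\mathbb A_j$ would lead from $\gamma'$ to $C_W$. The edge by which it first enters $C_W$ would be an exit, and $j$ would not be empty for $u$.

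Consequently, $0$ is connected to $u$ in $W\setminus\bigcup_{j\in J}Y_j$, disjointly from crossings of the annuli $\mathbb A_j$ with $j\notin J$. For a fixed set $Y$, let $w_j(Y)$ be the probability that $Y$ is a crossing cluster of $\mathbb A_j$. This event depends only on the edges of $\mathbb A_j$ touching $Y$. For fixed $(Y_j)_{j\in J}$, the connection and the crossings just mentioned use none of these edges. Independence and the BK inequality therefore give
$$P(\mathcal E_{u,v,J})\le\prod_{j\notin J}q_j\sum_{(Y_j)_{j\in J}}\ \prod_{j\in J}w_j(Y_j)\ P\Big(0\leftrightarrow u\text{ in }W\setminus\bigcup_{j\in J}Y_j\Big).$$

Since $|u|\ge n\ge Q^m$, we can sum over the $Y_j$ one at a time. Each time we use Lemma 5.3, centered at $u$, with $G$ equal to $W$ minus the remaining sets. This gives
$$P(\mathcal E_{u,v,J})\le\epsilon^{m/2}\,P(0\leftrightarrow u\text{ in }W)\prod_{j=1}^{m+1}q_j\le K4^{-m}P(0\leftrightarrow u\text{ in }W)\,\pi(M).$$
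There are at most $2^m$ sets $J$, so (5.8) becomes
$$\pi(2M)\le\big(2^{-m/6}+K2^{-m}\big)\varphi(W)\pi(M).$$
By (4.1), $\pi(2M)\ge c\pi(M)$. Hence $\varphi(W)\ge c2^{m/6}\ge cn^\eta$, with $\eta=\log2/(6\log Q)$. $\square$
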